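# Subadditive Duality and Large Markets for the Inf-convolution of Tail Risk Measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the sharing of a bounded loss among agents with arbitrary monetary tail risk measures, without any convexity assumption. Each agent is assigned an exponent, which is a conjugate with respect to subadditive premium functions. A dual formula built from the sum of the exponents gives the inf-convolution up to an exceptional event of probability at most $5\varepsilon\lceil\log_2(2\sigma/\varepsilon)\rceil$. Here $\varepsilon$ is the largest tail parameter and $\sigma$ is the sum of the tail parameters, capped at one. The order of this duality gap is sharp. For markets whose tail parameters tend to zero while their sum stays bounded by a constant below one, we identify all limits among monetary tail risk measures with the Fatou property. They are exactly the risk measures that can be divided among any number of identical agents who split the tail parameter equally. For these the dual formula is exact, provided that the orders of their exponents sum to less than one. The class contains the left Value-at-Risk and the Range-Value-at-Risk with tail parameter below one. Its only coherent members are the Expected Shortfalls, including the essential supremum.

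**Key-words:** Risk sharing, tail risk measures, non-convex duality, infinite divisibility, Expected Shortfall, discrepancy

## 1 Introduction

Capital requirements in banking and insurance are read off the tail of a loss distribution, usually through the Value-at-Risk (VaR) or the Expected Shortfall (ES). If $n$ agents with risk measures $\rho_1,\dots,\rho_n$ may redistribute a bounded loss $X$, the least total capital they need is the inf-convolution

$$\mathop{\square}_{i=1}^n\rho_i(X)=\inf\Big\{\sum_{i=1}^n\rho_i(X_i): X_1,\dots,X_n\in L^\infty,\ \sum_{i=1}^nX_i=X\Big\}.\tag{1}$$

For monetary risk measures, its minimizers are the Pareto-optimal allocations. In the convex case, (1) is solved by duality: every agent has a penalty function on linear pricing rules, and the penalty functions add (Barrieu and El Karoui (2005), Jouini et al. (2008)). This tool is lost for VaR, whose penalty function is identically infinite. Yet something still adds. For the Range-Value-at-Risk (RVaR), Embrechts et al. (2018) proved

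$$\mathop{\square}_{i=1}^n\mathrm{RVaR}_{\alpha_i,\beta_i}=\mathrm{RVaR}_{\sum_i\alpha_i,\ \max_i\beta_i}.\tag{2}$$

Liu et al. (2022) examined what remains of (2) when $\rho_i$ is an arbitrary monetary $\varepsilon_i$-tail risk measure, that is, one that depends only on the worst $\varepsilon_i$ fraction of outcomes. They found the two aggregates

$$\sigma=\min\Big\{\sum_{i=1}^n\varepsilon_i,\,1\Big\}\quad\text{and}\quad\varepsilon=\max_{1\le i\le n}\varepsilon_i.\tag{3}$$

The first is a tail parameter of the inf-convolution, and the second is a tail parameter of its comonotonic version. They also computed the inf-convolution of VaR with one other tail risk measure. They did not determine the value of (1) for generic tail risk measures, and did not expect an analytical description in that generality.

We take up this problem through five questions.

1. Is there a formula for (1), valid for all monetary tail risk measures, in which the agents enter through a quantity that adds?
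2. How accurate is this formula in the worst case?
3. Is there a class of risk measures on which it is exact?
4. Which risk measures can represent a large market of agents with small tail parameters?
5. Which distortion risk measures, and which coherent risk measures, are among them?

Theorems 1–5 answer these questions in turn. The idea is to replace linear prices by premiums $\mathbb E[\phi(Y)]$, where $\phi$ is increasing and subadditive. The *exponent* $c_i(\phi)$ of agent $i$ is the largest premium, net of capital, that the agent can earn by taking a loss that occurs with probability at most $\varepsilon_i$. With $c=c_1+\dots+c_n$, put

$$D_c(X)=\inf_{m\in\mathbb R}\ \sup_\phi\ \big\{m+\mathbb E[\phi((X-m)_+)]-c(\phi)\big\}.$$

Our main result, Theorem 1, states that for $n\ge2$,

$$\mathrm{VaR}_\eta\,\square\,\rho_1\,\square\cdots\square\,\rho_n\ \le\ D_c\ \le\ \rho_1\,\square\cdots\square\,\rho_n,\qquad \eta=5\varepsilon\Big\lceil\log_2\frac{2\sigma}{\varepsilon}\Big\rceil.\tag{4}$$

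Thus one additional VaR agent at level $\eta$ closes the duality gap. The level depends only on the two numbers in (3), and it is $O(\varepsilon\log(2/\varepsilon))$ however many agents there are. The logarithm cannot be removed (Theorem 2). Since $\eta\ge10\varepsilon$, the bound is informative when $\sigma$ is large compared with $\varepsilon$. It does not solve the general problem for two or three agents.

Exact results follow from (4). For exponents whose orders sum to less than one, $\square_iD_{c_i}=D_{\sum_ic_i}$ (Theorem 3). Now let the tail parameters tend to zero, with their sum bounded by a constant below one. Among monetary tail risk measures with the Fatou property, the possible limits of (1) are precisely the $D_c$ of order less than one. They are also precisely those that can be divided among any number of identical agents who split the tail parameter (Theorem 4). This parallels the Lévy–Khintchine theory of sums of small independent random variables. Theorem 5 identifies the distortion risk measures in this class and shows that ES is its only coherent family.

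The explicit non-convex results known to us concern particular families, or pair such a family with one general agent. They include quantile-based risk measures (Embrechts et al. (2018), Weber (2018), Wang and Wei (2020)), convex and some mixed distortions (Ghossoub et al. (2024, 2025, 2026)), and certain averaged quantiles (Liu et al. (2025)). Many-agent limits were studied by Wang (2016), who replicates a fixed risk measure and obtains a subadditive limit, and by Melnikov (2025), who obtains convexity from a continuum of agents. In our regime the convexification acts on distributions, and limits such as VaR remain non-convex.

Several ingredients come from other fields. Approximate duality for many non-convex agents goes back to Starr (1969) and Aubin and Ekeland (1976). Their estimates lose one agent per constraint, whereas (1) has a constraint for every loss level. Subadditive price functions are classical in integer programming (Wolsey (1981)). Our relaxation is a covering version of the linear program of Gilmore and Gomory (1961), and our rounding adapts the grouping method of Karmarkar and Karp (1982). The lower bound uses a theorem of Newman and Nikolov (2011) and follows the link between packing and permutations found by Eisenbrand et al. (2013). The additional difficulty here is that an agent can carry only one piece of the loss in each state, while a state may need arbitrarily many pieces.

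Section 2 fixes the setting, Sections 3–7 treat the five questions, and Section 8 concludes. The lemmas, the corollary and the proposition are proved in Appendix A.

## 2 Preliminaries

### 2.1 Notation and risk measures

The probability space $(\Omega,\mathcal F,\mathbb P)$ is atomless, and positive values are losses. For $X\in L^\infty$, let $U_X$ be a uniform random variable on $[0,1]$ with $F_X^{-1}(U_X)=X$ a.s. The words increasing and decreasing are meant in the weak sense. For $\varepsilon\in[0,1)$, write

$$\mathcal Y_\varepsilon=\{Y\in L^\infty:Y\ge0,\ \mathbb P(Y>0)\le\varepsilon\}.$$

A mapping $\rho:L^\infty\to\mathbb R$ is a *monetary risk measure* if it is monotone and $\rho(X+m)=\rho(X)+m$ for $m\in\mathbb R$. It is *coherent* if it is also convex and positively homogeneous. It has the *Fatou property* if $\rho(X)\le\liminf_k\rho(X_k)$ for every uniformly bounded sequence $X_k\to X$ a.s. For law-invariant $\rho$, the quantile coupling shows that convergence in distribution may replace a.s. convergence.

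The left and right VaRs are

$$\mathrm{VaR}_\alpha(X)=\inf\{x:\mathbb P(X>x)\le\alpha\},\qquad \mathrm{VaR}^R_\alpha(X)=\inf\{x:\mathbb P(X>x)<\alpha\},$$

so that $\mathrm{VaR}_\alpha=-\infty$ for $\alpha\ge1$. We set $\mathrm{RVaR}_{\alpha,\beta}=\beta^{-1}\int_\alpha^{\alpha+\beta}\mathrm{VaR}_u\,\mathrm du$, $\mathrm{ES}_\beta=\mathrm{RVaR}_{0,\beta}$ and $\mathrm{ES}_0=\text{ess-sup}$. An increasing $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$ defines the distortion risk measure

$$\rho_g(X)=\int_0^\infty g(\mathbb P(X>x))\,\mathrm dx-\int_{-\infty}^0\big(1-g(\mathbb P(X>x))\big)\,\mathrm dx.$$

### 2.2 Tail risk measures and inf-convolution

Following Liu and Wang (2021), $\rho$ is an *$\varepsilon$-tail risk measure*, for $\varepsilon\in(0,1)$, if $\rho(X)$ depends only on $(\mathrm{VaR}_u(X))_{0<u<\varepsilon}$. If $\rho$ is also monetary, then

$$\rho(X)=m+\rho((X-m)_+)\quad\text{and}\quad(X-m)_+\in\mathcal Y_\varepsilon,\qquad\text{where }m=\mathrm{VaR}_\varepsilon(X).\tag{5}$$

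An *optimal allocation* is a minimizer in (1). The inf-convolution of monetary risk measures is either monetary or identically $-\infty$. For any such $\rho$, translation invariance gives

$$\mathrm{VaR}_\eta\,\square\,\rho(X)=\inf\{\rho(X'):X'\in L^\infty,\ \mathbb P(X'<X)\le\eta\}.\tag{6}$$

We use Theorems 3 and 2 of Liu et al. (2022), in the following forms.

**(F1)** If $\rho_i$ is a monetary $\varepsilon_i$-tail risk measure for each $i$ and $\sigma=\sum_i\varepsilon_i<1$, then $\square_i\rho_i$ is a $\sigma$-tail risk measure. In particular, it is law-invariant.

**(F2)** Let $X^{[\eta]}$ equal $X$ on $\{U_X\le1-\eta\}$ and $\text{ess-inf}\,X$ elsewhere. If $\rho$ is a monetary $\sigma$-tail risk measure and $0<\eta<1-\sigma$, then $\mathrm{VaR}_\eta\,\square\,\rho(X)=\rho(X^{[\eta]})$.

The original version of (F2) has $\mathrm{VaR}^R_{\eta+\sigma}(X)$ in place of $\text{ess-inf}\,X$, which gives the same $\sigma$-tail. If $\rho$ in (F2) has the Fatou property, then $\mathrm{VaR}_\eta\,\square\,\rho\uparrow\rho$ as $\eta\downarrow0$.

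### 2.3 Premium functions and exponents

Let $\Phi$ be the set of bounded, increasing, left-continuous functions $\phi:\mathbb R\to[0,\infty)$ that vanish on $(-\infty,0]$ and satisfy $\phi(x+y)\le\phi(x)+\phi(y)$ for $x,y\ge0$. Such a function is lower semicontinuous and is subadditive on all of $\mathbb R$. Write $\|\phi\|=\sup\phi$. Subadditivity says that the premium $\mathbb E[\phi(Y)]$ cannot be lowered by cutting the loss $Y$ into pieces.

**Definition 1.** An *exponent of order* $\sigma>0$ is a finite function on $\Phi$ of the form

$$c(\phi)=\sup_{(\nu,a)\in\mathcal T}\Big\{\int\phi\,\mathrm d\nu-a\Big\},$$

where each $a$ is real and each $\nu$ is a measure on $(0,\infty)$ with bounded support and mass at most $\sigma$. The *exponent at level $\varepsilon$* of a monetary $\varepsilon$-tail risk measure $\rho$ is

$$\phi\mapsto\sup_{Y\in\mathcal Y_\varepsilon}\{\mathbb E[\phi(Y)]-\rho(Y)\}.\tag{7}$$

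The function (7) is an exponent of order $\varepsilon$, and its value at $\phi=0$ is $-\rho(0)$. Sums and positive multiples of exponents are exponents, with the orders added or multiplied accordingly. An exponent of order $\sigma$ is $\sigma$-Lipschitz for the supremum distance and satisfies

$$c(0)\le c(\phi)\le c(0)+\sigma\|\phi\|,\qquad\phi\in\Phi.\tag{8}$$

For any $c:\Phi\to\mathbb R$, define

$$R_c(X)=\sup_{\phi\in\Phi}\{\mathbb E[\phi(X)]-c(\phi)\},\qquad D_c(X)=\inf_{m\in\mathbb R}\{m+R_c(X-m)\}.\tag{9}$$

Note that $D_c\le R_c$ and $R_c(X)=R_c(X_+)$.

**Lemma 1.** *Suppose that $c:\Phi\to\mathbb R$ satisfies (8).*

*(a) $R_c$ is monotone and lower semicontinuous under convergence in distribution. We have $R_c(X)\ge-c(0)$, with equality if $X\le0$, and $R_c(X)=\infty$ if $\mathbb P(X>0)>\sigma$.*

*(b) If $\sigma<\sigma'<1$, then $D_c$ is a monetary $\sigma'$-tail risk measure with the Fatou property. The infimum in (9) is attained in $[\mathrm{VaR}_\sigma(X),\text{ess-sup}\,X]$.*

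*(c) There is an exponent $\tilde c$ of order $\sigma$ with $R_{\tilde c}=R_c$.*

## 3 Duality for the inf-convolution of tail risk measures

The following theorem imposes no convexity or additional continuity on the risk measures.

**Theorem 1.** *Suppose that $n\ge2$ and that $\rho_i$ is a monetary $\varepsilon_i$-tail risk measure with exponent $c_i$ at level $\varepsilon_i$, $i=1,\dots,n$. Let $\rho=\square_{i=1}^n\rho_i$ and $c=\sum_{i=1}^nc_i$, and let $\sigma,\varepsilon,\eta$ be as in (3) and (4).*

*(i) $\mathrm{VaR}_\eta\,\square\,\rho\le D_c\le\rho$.*

*(ii) For $X\in L^\infty$, $v>D_c(X)$ and $\zeta>0$, there exist $m\in\mathbb R$, $\phi\in\Phi$ and $Y_i\in\mathcal Y_{\varepsilon_i}$ such that*

$$m+\sum_{i=1}^n\rho_i(Y_i)<v,\qquad\mathbb P\Big(m+\sum_{i=1}^nY_i<X\Big)\le\eta,$$

*and*

$$\mathbb E[\phi(Y_i)]-\rho_i(Y_i)\ge c_i(\phi)-\zeta,\qquad i=1,\dots,n.\tag{10}$$

*Proof.* We begin with $D_c\le\rho$, which also holds for $n=1$. Let $X=\sum_iX_i$. Put $m_i=\mathrm{VaR}_{\varepsilon_i}(X_i)$, $Y_i=(X_i-m_i)_+$ and $m=\sum_im_i$. By (5), $Y_i\in\mathcal Y_{\varepsilon_i}$ and

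$$X\le m+\sum_iY_i,\qquad\sum_i\rho_i(X_i)=m+\sum_i\rho_i(Y_i).\tag{11}$$

For every $\phi\in\Phi$,

$$\mathbb E[\phi(X-m)]\le\sum_i\mathbb E[\phi(Y_i)]\le c(\phi)+\sum_i\rho_i(Y_i).$$

Hence $D_c(X)\le\sum_i\rho_i(X_i)$, and so $D_c\le\rho$.

The other direction rests on two lemmas. In the first, the loss has been cut into pieces $Z_1,Z_2,\dots$, and the agents supply enough pieces of each size *on average* over their options. The lemma selects one option per agent and couples the selected losses.

**Lemma 2.** *Let $\varepsilon\in(0,1)$ and $\theta\ge0$, and let $L,M$ be positive integers. Let $Z_1\ge\dots\ge Z_M$ be random variables with values in $\{0,\dots,M\}$ and $\mathbb P(Z_1>0)\le2^L\varepsilon$. For each $i=1,\dots,n$, let finitely many options $(W_{io},a_{io})$ be given, with weights $\lambda_{io}\ge0$ such that $\sum_o\lambda_{io}=1$. Here $a_{io}\in\mathbb R$, and $W_{io}\in\mathcal Y_\varepsilon$ takes values in $\{0,\dots,M\}$. Suppose that*

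$$\sum_r\mathbb P(Z_r\ge j)\le\sum_{i,o}\lambda_{io}\mathbb P(W_{io}\ge j)+\theta,\qquad j=1,\dots,M.\tag{12}$$

*Then there exist options $o_1,\dots,o_n$ and random variables $W_i\overset{\mathrm d}=W_{io_i}$ with*

$$\sum_ia_{io_i}\le\sum_{i,o}\lambda_{io}a_{io},\qquad\mathbb P\Big(\sum_iW_i<\sum_rZ_r\Big)\le(5L+4)\varepsilon+\theta.$$

The second lemma obtains (12) from the dual problem on a grid. For $\delta,\Lambda>0$ and a positive integer $M$, let $\tau(x)=\lceil x_+/\delta\rceil\wedge M$. Let $\Phi(\delta,M,\Lambda)$ consist of all $\phi\in\Phi$ with $\|\phi\|\le\Lambda$ and $\phi(x)=\phi(\delta\tau(x))$ for all $x$.

**Lemma 3.** *Let $\rho_i$, $\varepsilon$ and $c$ be as in Theorem 1, with $n=1$ allowed. Let $L$ be a positive integer and $V$ a random variable with $\mathbb P(V>0)\le2^L\varepsilon$. Suppose that*

$$\sup_{\phi\in\Phi(\delta,M,\Lambda)}\{\mathbb E[\phi(V)]-c(\phi)\}<w.$$

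*Then, for each $\zeta>0$, there exist $\phi\in\Phi$ and $Y_i\in\mathcal Y_{\varepsilon_i}$ satisfying (10), $\sum_i\rho_i(Y_i)<w$, and*

$$\mathbb P\Big(\sum_i\tau(Y_i)<\tau(V)\Big)\le(5L+4)\varepsilon+\frac{w+c(0)}\Lambda.\tag{13}$$

If $V\le M\delta$, then outside the event in (13),

$$V\le\delta\tau(V)\le\sum_iY_i+\delta\,\#\{i:Y_i>0\}.\tag{14}$$

Now let $v>D_c(X)$. Choose $m_0,w\in\mathbb R$ and $\delta>0$ such that $R_c(X-m_0)<w$ and $m_0+w+n\delta<v$. Put $V=X-m_0$ and $L=\lceil\log_2(\sigma/\varepsilon)\rceil$. We have $L\ge1$ because $\sigma>\varepsilon$, and Lemma 1(a) gives $\mathbb P(V>0)\le\sigma\le2^L\varepsilon$.

Choose $M$ with $V\le M\delta$, and $\Lambda$ with $(w+c(0))/\Lambda\le\varepsilon$. The bound in (13) is then at most $(5L+5)\varepsilon=\eta$. Lemma 3 and (14) give (ii) with $m=m_0+n\delta$. Taking $X'=m+\sum_iY_i$ in (6) gives $\mathrm{VaR}_\eta\,\square\,\rho(X)<v$, which completes (i). $\square$

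Part (ii) has an economic reading. Suppose that anyone who takes a loss $Y$ is paid $\mathbb E[\phi(Y)]$. By (10), each $Y_i$ is nearly a best response in $\mathcal Y_{\varepsilon_i}$ to this common premium. Together with the cash amount $m$, these positions cover $X$ outside an event of probability $\eta$.

When $\sigma<1$, Lemma 1(b) and part (i) show that $\rho$ is finite. The gap can also be stated in units of money.

**Corollary 1.** *In Theorem 1, if $\sigma+\eta<1$, then*

$$0\le\rho(X)-D_c(X)\le\sup_{0<u\le\sigma}\{\mathrm{VaR}_u(X)-\mathrm{VaR}_{u+\eta}(X)\}.$$

For instance, fix $\sigma<1$ and a loss with a Lipschitz quantile function. For $n$ agents with tail parameter $\sigma/n$, the gap is $O(n^{-1}\log n)$, uniformly over their risk measures.

**Example 1.** The exponent of $\mathrm{VaR}^R_\alpha$ at level $\alpha$ is $\alpha\|\phi\|$, and the corresponding $D_c$ is $\mathrm{VaR}_\alpha$. So for VaR, adding exponents means adding levels. The exponent of $\mathrm{ES}_\beta$ at level $\beta$ is $\sup_{x\ge0}\{\beta\phi(x)-x\}$. Every monetary $\beta$-tail risk measure $\rho\ge\mathrm{ES}_\beta$ with $\rho(0)=0$ has this same exponent, because $\rho(x\mathbb 1_A)=x$ for $x\ge0$ and $\mathbb P(A)=\beta$.

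*Remark 1.* Theorem 1 also holds for finite risk measures on $L^q$, $0\le q<\infty$, with $\mathcal Y_\varepsilon$ still consisting of bounded variables. In the first part of the proof, $\mathbb E[\phi(Y_i)]\le c_i(\phi)+\rho_i(Y_i)$ follows by truncating $Y_i$. In the last part, choose $M$ and $\Lambda$ so that $\mathbb P(V>M\delta)$ and $(w+c(0))/\Lambda$ are both at most $\varepsilon/2$.

*Remark 2.* By Propositions 2 and 3 of Liu et al. (2022), taking a worst case over bounded likelihood ratios or over a Wasserstein ball does not increase the tail parameter. Theorem 1 therefore covers agents with either form of model uncertainty, provided that their worst-case risk measures are finite.

## 4 Sharpness of the duality gap

One might hope that a fixed multiple of $\varepsilon$ suffices in (4). It does not. Note that $\sigma/\varepsilon=\min\{n,1/\varepsilon\}$ when all tail parameters equal $\varepsilon$.

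**Theorem 2.** *Let $n\ge3$, $\varepsilon\in(0,1/3]$ and $k=\lfloor\log_3\min\{n,1/\varepsilon\}\rfloor$. There exist monetary $\varepsilon$-tail risk measures $\rho_1,\dots,\rho_n$ and $X\in L^\infty$ such that, in the notation of Theorem 1,*

$$D_c(X)\le0\qquad\text{and}\qquad\mathrm{VaR}_{k\varepsilon/72}\,\square\,\rho(X)\ge1.$$

*Proof.* Let $N=3^k$. Theorem 1 of Newman and Nikolov (2011) provides three permutations of $\{1,\dots,N\}$ with the following property. For every $\chi\in\{-1,1\}^N$, one of them, say $\pi$, and some $t\le N$ satisfy

$$\Big|\sum_{i:\pi(i)\le t}\chi_i\Big|\ge\frac k3+1.\tag{15}$$

List the six pairs of one of these permutations and a sign as $(\pi_b,s_b)$, $b=1,\dots,6$. For $t=1,\dots,N+1$, set

$$x(b,t)=(n+1)^{b(N+1)+1-t}.$$

For $i\le N$ and $s\in\{-1,1\}$, let $Y_i^s$ have six positive values, each of probability $\varepsilon/12$, and let it vanish otherwise. Its $b$-th value is $x(b,\pi_b(i))$ if $s=s_b$, and $x(b,N+1)$ if $s\ne s_b$. For $i>N$, let $Y_i^s=0$. Define the monetary $\varepsilon$-tail risk measures

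$$\rho_i(W)=\min_{s=\pm1}\ \sup_{0<u<\varepsilon}\{\mathrm{VaR}_u(W)-\mathrm{VaR}_u(Y_i^s)\}.$$

Since $N\varepsilon\le1$, there is $X\ge0$ with $\mathbb P(X\ge x)=\frac12\sum_{i,s}\mathbb P(Y_i^s\ge x)$ for all $x>0$. As $\rho_i(Y_i^s)\le0$,

$$c(\phi)\ge\tfrac12\sum_{i,s}\mathbb E[\phi(Y_i^s)]=\mathbb E[\phi(X)].$$

Thus $D_c(X)\le0$.

Suppose that $\rho(X')<1$. By translation invariance, $X'<1+\sum_iW_i$ for some $W_i$ with $\rho_i(W_i)=0$. Let $\chi_i$ be a minimizing sign in the definition of $\rho_i(W_i)$. Since $\mathbb P(Y_i^{\chi_i}>0)<\varepsilon$, we get $\mathbb P(W_i>y)\le\mathbb P(Y_i^{\chi_i}>y)$ for all $y\ge0$.

Let $x=x(b,t)$ with $t\le N$. On $\{X'\ge x\}$, some $W_i$ exceeds $x/(n+1)$. All positive values of the $Y_i^s$ are powers of $n+1$, so

$$\begin{aligned}\mathbb P(X'\ge x)\le\sum_i\mathbb P(Y_i^{\chi_i}\ge x)&=\frac\varepsilon{12}\Big((6-b)N+\#\{i\le N:\pi_b(i)\le t,\ \chi_i=s_b\}\Big)\\&=\mathbb P(X\ge x)+\frac{\varepsilon s_b}{24}\sum_{i:\pi_b(i)\le t}\chi_i.\end{aligned}$$

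By (15), the last term is below $-k\varepsilon/72$ for some $(b,t)$. Hence $\mathbb P(X'<X)>k\varepsilon/72$, and (6) gives the claim. $\square$

## 5 Inf-convolution of divisible risk measures

The gap in Theorem 1 is controlled by the largest tail parameter. It should therefore vanish for agents that can be replaced by many smaller ones.

**Definition 2.** A risk measure $\rho$ is *divisible* if it has the Fatou property and there is $\sigma\in(0,1)$ such that, for every $n\ge1$, $\rho$ is the inf-convolution of $n$ copies of a monetary $(\sigma/n)$-tail risk measure.

**Theorem 3.** *Suppose that $c_i$ is an exponent of order $\sigma_i$, $i=1,\dots,n$, and $\sum_i\sigma_i<1$. Then*

$$\mathop{\square}_{i=1}^nD_{c_i}=D_{c_1+\dots+c_n}.$$

*An optimal allocation of $X$ exists whenever there is a uniform random variable independent of $X$. In particular, $D_c$ is divisible for every exponent $c$ of order less than one.*

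*Proof.* Write $\rho=\square_iD_{c_i}$ and $c=\sum_ic_i$. Subadditivity of $\phi$ gives $R_c(\sum_i(X_i-m_i))\le\sum_iR_{c_i}(X_i-m_i)$ for all $X_i$ and $m_i$. Hence $D_c\le\rho$.

We next show that, for every exponent $e$ of order less than one and every $k\ge1$,

$$\mathop{\square}_{l=1}^kD_{e/k}=D_e.\tag{16}$$

The inequality "$\ge$" has just been proved. Given $X$, $m$ and $\delta>0$, take $Z\ge0$ with finitely many values and $(X-m)_+-\delta\le Z\le(X-m)_+$. Take a partition $A_1,\dots,A_k$ into equally likely events independent of $Z$, as in Theorem 1(iii) of Liu et al. (2022). Then

$$D_{e/k}(Z\mathbb 1_{A_l})\le R_{e/k}(Z\mathbb 1_{A_l})=\tfrac1kR_e(Z)\le\tfrac1kR_e(X-m).$$

Since $X\le m+\delta+\sum_lZ\mathbb 1_{A_l}$, this proves (16). Divisibility of $D_e$ follows from (16) and Lemma 1(b).

For the general case we need a closure property.

**Lemma 4.** *If $\rho_i$ is a monetary $\varepsilon_i$-tail risk measure with the Fatou property for each $i$, and $\sum_i\varepsilon_i<1$, then $\square_i\rho_i$ has the Fatou property. An optimal allocation of $X$ exists if there is a uniform random variable independent of $X$.*

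Choose $\sigma_i'>\sigma_i$ with $\sum_i\sigma_i'<1$. By (16), $\rho$ is the inf-convolution of $nk$ risk measures, namely $k$ copies of each $D_{c_i/k}$. The latter is a $(\sigma_i'/k)$-tail risk measure.

Its exponent at level $\sigma_i'/k$ is at least $c_i/k$. Indeed, let $(\nu,a)$ belong to a set $\mathcal T$ that defines $c_i$, and let $Y\ge0$ have law $\nu/k$ on $(0,\infty)$. Then $Y\in\mathcal Y_{\sigma_i'/k}$ and $D_{c_i/k}(Y)\le R_{c_i/k}(Y)\le a/k$.

Since $D_e$ is decreasing in $e$, Theorem 1 gives $\mathrm{VaR}_{\eta_k}\square\,\rho\le D_c$ for $k\ge2$, where $\eta_k=O(k^{-1}\log k)$. Letting $k\to\infty$ and using (F1), (F2) and Lemma 4, we obtain $\rho\le D_c$. Lemma 4 also gives the optimal allocation. $\square$

*Remark 3.* Let $c_0$ be an exponent of any order less than one, and add the agent $D_{c_0}$ to the market of Theorem 1. Splitting this agent as above into parts with tail parameter at most $\varepsilon$ gives

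$$\mathrm{VaR}_{\eta'}\,\square\,D_{c_0}\square\,\rho\le D_{c_0+c}\le D_{c_0}\square\,\rho,\qquad\eta'=5\varepsilon\lceil\log_2(2/\varepsilon)\rceil.$$

The second inequality follows from $D_{c_0+c}\le D_{c_0}\square D_c$. So only the agents that are not divisible need to have small tail parameters.

## 6 Risk sharing in large markets

A *null array* consists, for each $k\ge1$, of finitely many monetary $\varepsilon_{k,i}$-tail risk measures $\rho_{k,i}$, such that

$$\max_i\varepsilon_{k,i}\to0\qquad\text{and}\qquad\sup_k\sum_i\varepsilon_{k,i}<1.$$

Write $\rho^k=\square_i\rho_{k,i}$, and let $c^k$ be the sum of the exponents of the $\rho_{k,i}$ at levels $\varepsilon_{k,i}$. We say that $\rho^k\to\rho$ *weakly* if, for all $X\in L^\infty$ and $\eta\in(0,1)$,

$$\mathrm{VaR}_\eta\,\square\,\rho(X)\le\liminf_k\rho^k(X),\qquad\limsup_k\mathrm{VaR}_\eta\,\square\,\rho^k(X)\le\rho(X).\tag{17}$$

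Pointwise convergence implies weak convergence. Like weak convergence of distributions, (17) disregards the difference between left and right quantiles.

**Theorem 4.** *(i) If, for a null array, $c^k(\phi)$ has a finite limit $c(\phi)$ for every $\phi\in\Phi$, then $\rho^k\to D_c$ weakly.*

*(ii) For a monetary tail risk measure $\rho$ with the Fatou property, the following are equivalent:*

- *(a) $\rho^k\to\rho$ weakly for some null array;*
- *(b) $\rho$ is divisible;*
- *(c) $\rho=D_c$ for an exponent $c$ of order less than one.*

*Proof.* (i) We use a weaker assumption: $c^k$ has a finite pointwise limit on every $\Phi(\delta,M,\Lambda)$ with rational $\delta,\Lambda$. Define $c=\limsup_kc^k$ on all of $\Phi$, and let $\sigma=\sup_k\sum_i\varepsilon_{k,i}$. Then $c$ is finite and satisfies (8).

By Theorem 1 and Lemma 1(b), there are $m_k$ with $|m_k|\le\|X\|_\infty$ and

$$\rho^k(X)\ge m_k+\mathbb E[\phi(X-m_k)]-c^k(\phi),\qquad\phi\in\Phi.$$

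Pass to a subsequence that attains $\liminf_k\rho^k(X)$ and along which $m_k\to m$. Fatou's lemma gives $\liminf_k\rho^k(X)\ge m+R_c(X-m)\ge D_c(X)$. This implies the first inequality in (17).

For the second, fix $\eta\in(0,1)$ and $v>D_c(X)$. Choose $m,w$ and a rational $\delta>0$ with $R_c(X-m)<w$ and $m+w+2\delta/\eta<v$. Choose $M$ with $X-m\le M\delta$, and a rational $\Lambda$ with $(w+c(0))/\Lambda<\eta/4$.

The set $\Phi(\delta,M,\Lambda)$ is isometric to a subset of $[0,\Lambda]^M$, and each $c^k$ is $1$-Lipschitz. Hence $c^k\to c$ uniformly on this set. For large $k$, Lemma 3 therefore applies to the $k$-th market with $V=X-m$, $\varepsilon=\max_i\varepsilon_{k,i}$ and $L=\lceil\log_2(1/\varepsilon)\rceil$. It gives $Y_i$ with $\sum_i\rho_{k,i}(Y_i)<w$, and the bound in (13) is eventually at most $\eta/2$.

The number of indices with $Y_i>0$ has mean at most one, so it exceeds $2/\eta$ with probability at most $\eta/2$. By (14), $X\le m+2\delta/\eta+\sum_iY_i$ outside an event of probability at most $\eta$. Thus $\mathrm{VaR}_\eta\,\square\,\rho^k(X)<v$ for large $k$.

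(ii) Theorem 3 gives (c)$\Rightarrow$(b). For (b)$\Rightarrow$(a), take the array in Definition 2.

Assume (a). By (F1), $\rho$ and all $\rho^k$ have a common tail parameter. Applying (17) and (F2) to $X=0$ with small $\eta$ gives $\rho^k(0)\to\rho(0)$. Moreover,

$$-c^k(0)=D_{c^k}(0)\le\rho^k(0)\le\sum_i\rho_{k,i}(0)=-c^k(0),$$

so $c^k(0)$ converges. By the Arzelà–Ascoli theorem and a diagonal argument, a subsequence satisfies the weaker assumption used in (i). Along it, $\rho^k\to D_c$ weakly for a function $c$ satisfying (8). By Lemma 1(c), we may take $c$ to be an exponent of order $\sigma<1$.

Both $\rho$ and $D_c$ are now weak limits of this subsequence. For small $\eta$, (17) and (F2) give

$$D_c\big((X^{[\eta]})^{[\eta]}\big)\le\liminf_k\rho^k(X^{[\eta]})\le\rho(X).$$

As $\eta\downarrow0$, the variables $(X^{[\eta]})^{[\eta]}$ are uniformly bounded and converge to $X$ in probability. The Fatou property gives $D_c\le\rho$. Exchanging the roles of the two limits gives $\rho\le D_c$. $\square$

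The next example shows that concave premium functions would not be enough.

**Example 2.** Fix $\alpha\in(0,1)$ and $b>0$. Let the $k$-th market consist of $k$ agents with risk measure $\max\{\mathrm{VaR}^R_{\alpha/k},\ \text{ess-sup}-b\}$, which combines a VaR constraint with a cap on losses. Then

$$c^k(\phi)=\sup_{x\ge0}\{\alpha\phi(x)-k(x-b)_+\}\to\alpha\phi(b+).$$

If $\mathbb E\lceil X_+/b\rceil\le\alpha$, then $R_c(X)=0$, because $\phi(x)\le\phi(b)\lceil x_+/b\rceil$. Otherwise $R_c(X)=\infty$, as one sees from large multiples of $\lceil x_+/b'\rceil\wedge M$ with $b'>b$ close to $b$ and $M$ large. The weak limit is therefore

$$D_c(X)=\inf\big\{m:\mathbb E\lceil(X-m)_+/b\rceil\le\alpha\big\}.$$

For $X=\frac32b\mathbb 1_A$ with $\mathbb P(A)=\frac23\alpha$, this equals $b/2$. Restricting (9) to functions $\phi$ that are concave on $[0,\infty)$ would give $0$.

## 7 Distortion and coherent risk measures

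For distortion risk measures of any shape, the dual formula can be evaluated in closed form. Recall that $\rho_g$ is an $\varepsilon$-tail risk measure exactly when $g(\varepsilon)=1$.

**Proposition 1.** *Let $\varepsilon_i\ge0$ with $\sum_i\varepsilon_i<1$, and let $h_i:[0,\varepsilon_i]\to[0,\infty)$ be increasing with $h_i(0)=0$. Define*

$$c_i(\phi)=\sup_{Y\in\mathcal Y_{\varepsilon_i}}\Big\{\mathbb E[\phi(Y)]-\int_0^\infty h_i(\mathbb P(Y>x))\,\mathrm dx\Big\},$$

$$h_i^*(y)=\sup_{0\le s\le\varepsilon_i}\{ys-h_i(s)\},\qquad h(s)=\sup_{y\ge0}\Big\{ys-\sum_ih_i^*(y)\Big\}.$$

*Then $D_{c_1+\dots+c_n}=\rho_{h\wedge1}$.*

If $h_i$ is the distortion function of an $\varepsilon_i$-tail agent, then $c_i$ is that agent's exponent (7). The function $h$ is the inf-convolution of the closed convex envelopes of the $h_i$.

For continuous convex $h_i$, Theorem 3 gives the exact identity $\square_i\rho_{\bar h_i}=\rho_{h\wedge1}$, where $\bar h_i$ equals $h_i\wedge1$ on $[0,\varepsilon_i]$ and $1$ beyond. This special case is a close relative of Theorem 3 of Ghossoub et al. (2024). The choice $h_i(s)=(s-\alpha_i)_+/\beta_i$ on $[0,\alpha_i+\beta_i]$ recovers (2) when $\sum_i(\alpha_i+\beta_i)<1$.

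**Theorem 5.** *(i) A distortion risk measure $\rho_g$ is divisible if and only if $g$ is left-continuous, equals $1$ at some point of $(0,1)$, and is convex on $\{g<1\}$.*

*(ii) A coherent risk measure is divisible if and only if it is $\mathrm{ES}_\beta$ for some $\beta\in[0,1)$.*

*Proof.* (i) Suppose that $g$ has the stated properties. Apply Proposition 1 with $n=1$, $\varepsilon_1=\sup\{s:g(s)<1\}$ and $h_1=g$ on $[0,\varepsilon_1]$. Since $h_1$ is increasing, convex and continuous, $h$ equals $h_1$ on $[0,\varepsilon_1]$ and $\infty$ beyond. Thus $\rho_g=D_{c_1}$, which is divisible by Theorem 3.

Conversely, let $\rho_g$ be divisible, so that $\rho_g=D_c$ by Theorem 4. The Fatou property applied to indicators gives left-continuity of $g$, and the tail property gives a point of $(0,1)$ where $g=1$. Let $\mathbb P(A)=p$ with $g(p)<1$. By Lemma 1(b), for some $m\in[0,1]$,

$$g(p)=m+R_c((1-m)\mathbb 1_A)\ge m+\rho_g((1-m)\mathbb 1_A)=m+(1-m)g(p).$$

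This forces $m=0$. Hence $g(p)=\sup_\phi\{p\phi(1)-c(\phi)\}$ on $\{g<1\}$, and this is convex in $p$.

(ii) Each $\mathrm{ES}_\beta$ with $\beta\in[0,1)$ is divisible by (i). Conversely, let $\rho=D_c$ be coherent and divisible. Then $c(0)=-\rho(0)=0$, so $R_c\ge0$. Put

$$\lambda=\inf\{R_c(Y)/\mathbb E[Y]:Y\ge0,\ \mathbb E[Y]>0\}\in[0,\infty].$$

We claim that, with $\infty\cdot0=0$,

$$\rho(X)=\inf_{m\in\mathbb R}\{m+\lambda\mathbb E[(X-m)_+]\}.\tag{18}$$

The inequality "$\ge$" follows from (9). For "$\le$", it suffices to show that $\rho(Z)\le\lambda\mathbb E[Z]$ for $Z\ge0$ with $\mathbb E[Z]>0$.

Take $Y\ge0$ and $t>0$ with $t\mathbb E[Z]<\mathbb E[Y]$. Let $Y_k$ be distributed as $kY$ with probability $1/k$ and be zero otherwise. Since $\phi(ky)\le k\phi(y)$, we have $\rho(Y_k)\le R_c(Y_k)\le R_c(Y)$. For large $k$,

$$\mathbb E[(Y_k-x)_+]\ge\mathbb E[Y]-x/k\ge t\mathbb E[Z],\qquad0\le x\le t\|Z\|_\infty.$$

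Hence $Y_k$ dominates $tZ$ in increasing convex order. A law-invariant convex risk measure with the Fatou property respects this order (Föllmer and Schied (2016), Corollary 4.65). Therefore $t\rho(Z)\le R_c(Y)$. Letting $t\uparrow\mathbb E[Y]/\mathbb E[Z]$ and taking the infimum over $Y$ proves (18).

Finiteness of $\rho$ requires $\lambda\ge1$. The value $\lambda=1$ gives the mean, which is not a tail risk measure. So $\lambda\in(1,\infty]$, and (18) is the formula of Rockafellar and Uryasev (2002) for $\mathrm{ES}_{1/\lambda}$. $\square$

Theorems 4 and 5 give a characterization of ES by aggregation. If a null array converges weakly to a coherent tail risk measure with the Fatou property, then the limit is an ES, whatever the individual risk measures are.

## 8 Concluding remarks

Subadditive premiums play for tail risk measures the role that linear prices play for convex ones. Exponents add, and their sum determines the inf-convolution up to an event whose worst-case probability has order $\varepsilon\log(2\sigma/\varepsilon)$. Along null arrays the error vanishes. This leads to a class with an exact inf-convolution formula, of which VaR, ES and RVaR are particular members.

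Three matters remain open. The constants in Theorems 1 and 2 are far apart. Theorem 1 allows any total tail parameter, but the classification in Theorem 4 requires it to stay below one. Finally, our rounding argument uses a common reference probability, and we do not know whether (4) has an analogue under heterogeneous beliefs.

## A Proofs of the lemmas, the corollary and the proposition

*Proof of Lemma 1.* (a) Each map $X\mapsto\mathbb E[\phi(X)]$ is monotone and, by the portmanteau theorem, lower semicontinuous. The choice $\phi=0$ gives the lower bound, and (8) gives equality for $X\le0$. The choice $\phi=t\mathbb 1_{(0,\infty)}$ with $t\to\infty$ gives the last claim.

(b) By (a), values $m<\mathrm{VaR}_\sigma(X)$ give $\infty$ in (9), and values above $\text{ess-sup}\,X$ are worse than $\text{ess-sup}\,X$. Hence $D_c$ is finite, and it is clearly monetary. For the remaining $m$,

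$$\mathbb E[\phi(X-m)]=\int_0^\sigma\phi(\mathrm{VaR}_u(X)-m)\,\mathrm du.$$

So $D_c(X)$ depends only on $(\mathrm{VaR}_u(X))_{0<u\le\sigma}$. The infimum is attained by lower semicontinuity on a compact interval.

Let $X_k\to X$ a.s. be uniformly bounded. The corresponding minimizers $m_k$ are bounded. Along a subsequence that attains $\liminf_kD_c(X_k)$ and satisfies $m_k\to m$, part (a) gives $m+R_c(X-m)\le\liminf_kD_c(X_k)$.

(c) Let $\tilde c(\phi)$ be the supremum of $\mathbb E[\phi(Y)]-R_c(Y)$ over bounded $Y\ge0$ with $R_c(Y)<\infty$. Then $\tilde c\le c$, and by (a), $\tilde c$ is an exponent of order $\sigma$. The inequality $\tilde c\le c$ gives $R_{\tilde c}\ge R_c$, and the definition of $\tilde c$ gives $R_{\tilde c}\le R_c$. $\square$

*Proof of Lemma 2.* We may assume $(5L+4)\varepsilon+\theta<1$, since otherwise each agent can take a cheapest option. Put $K=2^L$, $Z_r=0$ for $r>M$, and

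$$N_j=\#\{r:Z_r\ge j\},\qquad G(j)=\sum_{i,o}\lambda_{io}\mathbb P(W_{io}\ge j),\qquad j=1,\dots,M.$$

We call $\sum_{i,o}\lambda_{io}a_{io}$ the cost.

*Step 1: creating slack.* Choose successively disjoint events $B_0,\dots,B_L$ with

$$\mathbb P(B_0)=(4L+\tfrac52)\varepsilon+\theta,\qquad\mathbb P(B_l)=\varepsilon\quad(1\le l\le L),$$

such that $Z_{2^l}(\omega)\ge Z_{2^l}(\omega')$ whenever $\omega\in B_l$ and $\omega'\notin B_0\cup\dots\cup B_l$. This is possible because the space is atomless. Let $\Omega'$ be the complement of their union, and set

$$d(j)=\mathbb E[N_j\mathbb 1_{\Omega'}],\qquad\kappa(j)=\max_{\Omega'}N_j,\qquad s=\max_{\Omega'}Z_K,\qquad t=\max_{\Omega'}Z_1.$$

If $0\le l\le L$ and $2^l\le\kappa(j)$, then $Z_{2^l}\ge j$ somewhere on $\Omega'$, and hence everywhere on $B_l$. So $N_j\ge2^l$ on $B_l$. For $j\le t$ we have $\kappa(j)\ge1$, and (12) yields

$$G(j)\ge\mathbb E[N_j]-\theta\ge d(j)+(4L+\tfrac52)\varepsilon+\varepsilon\sum_{1\le l\le L,\ 2^l\le\kappa(j)}2^l.$$

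If $s<j\le t$, then $\kappa(j)\le K-1$, and the last sum is at least $\kappa(j)-1$. If $j\le s$, then $\kappa(j)\ge K$, and the sum is $2K-2\ge K$. Define

$$H(j)=\begin{cases}d(j)+K\varepsilon,&1\le j\le s,\\ d(j)+(\kappa(j)-1)\varepsilon,&s<j\le t.\end{cases}$$

Then

$$G(j)\ge H(j)+(4L+\tfrac52)\varepsilon,\qquad1\le j\le t.\tag{19}$$

Since $\mathbb P(Z_1>0)\le K\varepsilon$, for $s<j\le t$ we also have

$$0\le H(j)\le(K-1)K\varepsilon+(K-2)\varepsilon=(K^2-2)\varepsilon.\tag{20}$$

*Step 2: selecting the options.* Call an agent *undecided* if at least two of the agent's weights are positive. We use the following form of the Shapley–Folkman lemma. Given $q$ linear functions of the weights, the weights can be changed so that these functions keep their values, zero weights stay zero, and at most $q$ agents are undecided. Indeed, the admissible weights form a polytope defined by nonnegativity and $n+q$ equations. A vertex has at most $n+q$ positive coordinates, and every agent has at least one.

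By (20), we can divide $\{s+1,\dots,t\}$ into at most $K^2-2$ classes, on each of which $H$ varies by at most $\varepsilon$. Apply the Shapley–Folkman lemma, preserving the cost, the sum $\sum_{j\le s}G(j)$, and the value of $G$ at the largest index of each class. At most $K^2=2^{2L}$ agents are then undecided. The new $G$ is decreasing, so (19) gives

$$G(j)\ge H(j)+(4L+\tfrac32)\varepsilon,\qquad s<j\le t.$$

Suppose next that at most $2q$ agents are undecided. Their contribution $F(j)$ to $G(j)$ is decreasing in $j$ and at most $2q\varepsilon$. For $l=2,\dots,q$, consider the class of indices with $2(l-1)\varepsilon<F(j)\le2l\varepsilon$. Apply the Shapley–Folkman lemma, preserving the cost and the value of $F$ at the largest index of each nonempty class. At most $q$ agents remain undecided.

In this operation no $F(j)$ falls by more than $2\varepsilon$. Within a class, this follows from monotonicity of the new $F$. Outside the classes, $F(j)\le2\varepsilon$ to begin with.

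After $2L$ such operations, at most one agent is undecided. Give this agent a cheapest option among those with positive weight. The cost does not rise, and each $G(j)$ falls by at most $\varepsilon$. The total fall after the initial reduction is thus at most $(4L+1)\varepsilon$. We have selected options $o_i$ that satisfy the cost bound, and $G(j)=\sum_i\mathbb P(W_{io_i}\ge j)$ now satisfies

$$G(j)\ge H(j)+\frac\varepsilon2\quad(s<j\le t),\qquad\sum_{j\le s}G(j)\ge\sum_{j\le s}\Big(H(j)+\frac\varepsilon2\Big).\tag{21}$$

*Step 3: constructing the coupling.* Let $Q$ be a large integer. Within $\Omega'\cap\{Z_1>0\}$, cut each level set of $(Z_1,\dots,Z_M)$ into as many *cells* of probability $1/Q$ as possible. The positive values $Z_r$ on a cell are its *pieces*. There are at most $K\varepsilon Q$ cells, and together they have at most $Qd(j)$ pieces of size at least $j$.

Give agent $i$ exactly $\lfloor Q\,\mathbb P(W_{io_i}=j)\rfloor$ *tokens* of size $j$, for each $j\ge1$. Each agent has at most $\varepsilon Q$ tokens. Let $T(j)$ be the total number of tokens of size at least $j$. For large $Q$, the part of $\Omega'\cap\{Z_1>0\}$ outside the cells has probability at most $\varepsilon/2$, and (21) gives

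$$T(j)\ge QH(j)\quad(s<j\le t),\qquad\sum_{j\le s}T(j)\ge Q\sum_{j\le s}H(j).\tag{22}$$

We place tokens in cells in two phases, never putting two tokens of one agent in the same cell.

In the first phase, take the pieces of size greater than $s$ in decreasing order, and give each a token at least as large. When a piece of size $j$ is reached, fewer than $Qd(j)$ tokens have been used. By (22), more than $(\kappa(j)-1)\varepsilon Q$ tokens of size at least $j$ are free. The cell of this piece holds at most $\kappa(j)-1$ tokens, and their owners have at most $(\kappa(j)-1)\varepsilon Q$ tokens in all. So an admissible token exists.

The second phase is needed only if $s\ge1$. Give a token of size $j$ the weight $j\wedge s$, so that all tokens together weigh $\sum_{j\le s}T(j)$. The *need* of a cell is the total size of its pieces of size at most $s$. Let $\Sigma$ be the sum of all needs, and let $J$ be the number of pieces of size greater than $s$. Then $\Sigma+sJ\le Q\sum_{j\le s}d(j)$, and the tokens already used weigh $sJ$. By (22), the free tokens weigh at least $\Sigma+sK\varepsilon Q$.

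Call a cell *open* while the weight it has received in the second phase is below its need. As long as more than $\varepsilon Q$ cells are open, take a free token and put it in an open cell that has no token of the same agent. Such a cell exists because the agent has at most $\varepsilon Q$ tokens. Every cell receives less than its need plus $s$, so the total weight placed is less than $\Sigma+sK\varepsilon Q$. The free tokens therefore do not run out, and the phase ends with at most $\varepsilon Q$ open cells. In every other cell, the token sizes add up to at least $\sum_rZ_r$.

Set $W_i=j$ on the cells holding a token of size $j$ of agent $i$. These cells have total probability at most $\mathbb P(W_{io_i}=j)$, so $W_i$ can be extended to $\Omega$ with $W_i\overset{\mathrm d}=W_{io_i}$. Then

$$\mathbb P\Big(\sum_iW_i<\sum_rZ_r\Big)\le\mathbb P(B_0)+L\varepsilon+\frac\varepsilon2+\varepsilon=(5L+4)\varepsilon+\theta.\qquad\square$$

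*Proof of Lemma 3.* Write $\pi(Y)=(\mathbb P(\tau(Y)=j))_{j=1}^M$. Let $A_i$ be the closure of

$$\{(\pi(Y),\rho_i(Y)):Y\in\mathcal Y_{\varepsilon_i},\ Y\le M\delta\}.$$

A *cover* of $j\in\{1,\dots,M\}$ is a vector $b\in\mathbb Z_+^M$ with $\sum_llb_l\ge j$ and $\sum_lb_l\le M$. It represents $b_l$ pieces of size $l$ for each $l$. Consider the compact convex sets

$$\mathcal S=\sum_i\operatorname{conv}A_i,\qquad\mathcal D=\sum_j\pi_j(V)\operatorname{conv}\{\text{covers of }j\}.$$

For $p\in[0,\Lambda]^M$, let $\hat p_j$ be the minimum of $\langle p,b\rangle$ over covers of $j$, and let $\hat p_0=0$. The constraint $\sum_lb_l\le M$ does not affect this minimum, since superfluous pieces can be removed. It follows that $\hat p$ is increasing, $\hat p\le p$, and $\hat p_{(j+l)\wedge M}\le\hat p_j+\hat p_l$. Hence $\hat{\hat p}=\hat p$, and $\phi_p(x)=\hat p_{\tau(x)}$ belongs to $\Phi(\delta,M,\Lambda)$. Define

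$$f(p)=\min_{d\in\mathcal D,\ (x,a)\in\mathcal S}\{a+\langle p,d-x\rangle\}=\mathbb E[\phi_p(V)]-\sum_i\max_{(x,a)\in A_i}\{\langle p,x\rangle-a\}.$$

Truncating $Y$ at $M\delta$ preserves $\tau(Y)$ and does not increase $\rho_i(Y)$. So the $i$-th maximum equals $c_i(\phi_p)$ when $p=\hat p$. Consequently,

$$f(p)\le f(\hat p)=\mathbb E[\phi_p(V)]-c(\phi_p)<w.$$

In particular, $f$ has a maximizer $p$ with $p=\hat p$. By the minimax theorem, this $p$ forms a saddle point with some $(d,x,a)$. This triple attains the minimum defining $f(p)$, and

$$a+\Lambda\sum_j(d_j-x_j)_+=f(p)<w.\tag{23}$$

Write $(x,a)$ as a sum over $i$ of finite convex combinations, with positive weights, of points of $A_i$. Each of these points attains the $i$-th maximum above. Replace each by a sufficiently close point $(\pi(Y_{io}),\rho_i(Y_{io}))$, and change $(x,a)$ accordingly. The left side of (23) stays below $w$, and every $Y_{io}$ satisfies (10) with $\phi=\phi_p$. Since $a\ge\sum_i\rho_i(0)=-c(0)$, we obtain

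$$a<w,\qquad\sum_j(d_j-x_j)_+\le\theta:=\frac{w+c(0)}\Lambda.$$

Split each event $\{\tau(V)=j\}$, $j\ge1$, according to the weights of the covers of $j$ in a representation of $d$. On each part, let $Z_1\ge\dots\ge Z_M$ list the pieces of the corresponding cover, padded with zeros. Let all $Z_r$ vanish on $\{V\le0\}$. Then $\sum_rZ_r\ge\tau(V)$, $\mathbb P(Z_1>0)=\mathbb P(V>0)$, and

$$\sum_r\mathbb P(Z_r\ge j)=\sum_{l\ge j}d_l\le\sum_{l\ge j}x_l+\theta.$$

This is (12) for the options $(\tau(Y_{io}),\rho_i(Y_{io}))$. Let $o_i$ and $W_i$ be given by Lemma 2. Since $W_i$ takes finitely many values and the space is atomless, there is $Y_i\overset{\mathrm d}=Y_{io_i}$ with $\tau(Y_i)=W_i$. These $Y_i$ have all the required properties. $\square$

*Proof of Corollary 1.* Denote the supremum by $\Delta$. If $\mathbb P(X'<X)\le\eta$, then

$$\mathrm{VaR}_u(X')\ge\mathrm{VaR}_{u+\eta}(X)\ge\mathrm{VaR}_u(X)-\Delta,\qquad0<u\le\sigma.$$

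For a uniform random variable $U$, (F1) gives

$$\rho(X')=\rho(\mathrm{VaR}_{U\wedge\sigma}(X'))\ge\rho(\mathrm{VaR}_{U\wedge\sigma}(X))-\Delta=\rho(X)-\Delta.$$

Now apply (6) and Theorem 1(i). $\square$

*Proof of Lemma 4.* Let $\rho=\square_i\rho_i$, and let $X_k\to X$ a.s. with $|X_k|\le C$. By (11), there are $m_k\in\mathbb R$ and $Y_{k,i}\in\mathcal Y_{\varepsilon_i}$ with

$$X_k\le m_k+\sum_iY_{k,i},\qquad m_k+\sum_i\rho_i(Y_{k,i})\le\rho(X_k)+\frac1k.$$

For each $k$, all $Y_{k,i}$ vanish together with positive probability, so $m_k\ge-C$. Since $\rho(X_k)\le C+\sum_i\rho_i(0)$, we also have $m_k\le C+1$. Both displayed inequalities survive truncation of the $Y_{k,i}$ at $2C$.

Pass to a subsequence that attains $\liminf_k\rho(X_k)$, along which $m_k\to m$ and $(X_k,Y_{k,1},\dots,Y_{k,n})$ converges in distribution. Realize the limit on $\Omega$ as $(X',Y_1,\dots,Y_n)$. Then $X'\overset{\mathrm d}=X$ and $X'\le m+\sum_iY_i$. By (F1) and the Fatou property of the $\rho_i$,

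$$\rho(X)=\rho(X')\le m+\sum_i\rho_i(Y_i)\le\liminf_k\rho(X_k).$$

For existence, take $X_k=X$. An independent uniform random variable lets us realize the conditional law of $(Y_1,\dots,Y_n)$ given $X'$ with $X'=X$. Then $(X-\sum_{i\ge2}Y_i,Y_2,\dots,Y_n)$ is optimal, because its first component is at most $m+Y_1$. $\square$

*Proof of Proposition 1.* Let $c=\sum_ic_i$ and $H=\sum_ih_i^*$. For bounded $Y\ge0$, put $S(x)=\mathbb P(Y>x)$, $b=\text{ess-sup}\,Y$ and $I(Y)=\int_0^\infty h(S(x))\,\mathrm dx$. We first show that $R_c(Y)=I(Y)$.

For $q>0$, let $y_q(s)$ be the largest maximizer of $ys-H(y)$ over $y\in[0,q]$. It is increasing in $s$. So $\phi(x)=\int_0^{x_+\wedge b}y_q(S(z))\,\mathrm dz$ is concave on $[0,\infty)$ and belongs to $\Phi$. The definition of $h_i^*$ gives $c_i(\phi)\le\int_0^bh_i^*(y_q(S(z)))\,\mathrm dz$. Hence

$$R_c(Y)\ge\int_0^b\max_{0\le y\le q}\{yS(z)-H(y)\}\,\mathrm dz,$$

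and the right side increases to $I(Y)$ as $q\to\infty$.

For the reverse inequality, approximation from below and Lemma 1(a) let us assume that $Y$ takes finitely many values. Fix $\phi\in\Phi$, restrict it to $0$ and these values, and let $\bar\phi$ be the least concave majorant of this restriction on $[0,b]$. Denote its vertices by $0=z_0<\dots<z_r=b$ and its slopes by $y_1>\dots>y_r\ge0$. Then

$$\mathbb E[\phi(Y)]\le\mathbb E[\bar\phi(Y)]\le I(Y)+\sum_l(z_l-z_{l-1})H(y_l).$$

Fix $i$ and a finite set $F\subset[0,\varepsilon_i]$, and let $s_l$ maximize $y_ls-h_i(s)$ over $F$. Then $s_1\ge\dots\ge s_r$. So there is $Y'\in\mathcal Y_{\varepsilon_i}$ with values in $\{z_0,\dots,z_r\}$ and $\mathbb P(Y'\ge z_l)=s_l$ for $l\ge1$. Since $\phi=\bar\phi$ at the vertices,

$$c_i(\phi)\ge\sum_l(z_l-z_{l-1})\big(y_ls_l-h_i(s_l)\big).$$

Taking the supremum over $F$ and summing over $i$ gives $c(\phi)\ge\sum_l(z_l-z_{l-1})H(y_l)$. Thus $R_c(Y)\le I(Y)$.

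For $X\in L^\infty$ and $m\in\mathbb R$, we now have

$$m+R_c(X-m)=m+\int_m^\infty h(\mathbb P(X>x))\,\mathrm dx\ge\rho_{h\wedge1}(X\vee m)\ge\rho_{h\wedge1}(X).$$

Both inequalities are equalities at $m=\inf\{x:h(\mathbb P(X>x))\le1\}$, which is finite because $h(0)=0$ and $h(1)=\infty$. $\square$

## References

Aubin, J.-P. and Ekeland, I. (1976). Estimates of the duality gap in nonconvex optimization. *Mathematics of Operations Research*, **1**(3), 225–245.

Barrieu, P. and El Karoui, N. (2005). Inf-convolution of risk measures and optimal risk transfer. *Finance and Stochastics*, **9**(2), 269–298.

Eisenbrand, F., Pálvölgyi, D. and Rothvoß, T. (2013). Bin packing via discrepancy of permutations. *ACM Transactions on Algorithms*, **9**(3), Article 24.

Embrechts, P., Liu, H. and Wang, R. (2018). Quantile-based risk sharing. *Operations Research*, **66**(4), 936–949.

Föllmer, H. and Schied, A. (2016). *Stochastic Finance: An Introduction in Discrete Time.* Fourth Edition. Walter de Gruyter, Berlin.

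Ghossoub, M., Ren, Q. and Wang, R. (2024). Counter-monotonic risk sharing with heterogeneous distortion risk measures. *arXiv:2412.00655.*

Ghossoub, M., Ren, Q. and Wang, R. (2025). Optimal allocations with distortion risk measures and mixed risk attitudes. *arXiv:2510.18236.*

Ghossoub, M., Ren, Q. and Wang, R. (2026). Pareto optimality for distortion risk measures beyond risk aversion. *arXiv:2612.25119.*

Gilmore, P. C. and Gomory, R. E. (1961). A linear programming approach to the cutting-stock problem. *Operations Research*, **9**(6), 849–859.

Jouini, E., Schachermayer, W. and Touzi, N. (2008). Optimal risk sharing for law invariant monetary utility functions. *Mathematical Finance*, **18**(2), 269–292.

Karmarkar, N. and Karp, R. M. (1982). An efficient approximation scheme for the one-dimensional bin-packing problem. In *23rd Annual Symposium on Foundations of Computer Science*, pp. 312–320.

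Liu, F., Mao, T., Wang, R. and Wei, L. (2022). Inf-convolution, optimal allocations, and model uncertainty for tail risk measures. *Mathematics of Operations Research*, **47**(3), 2494–2519.

Liu, F. and Wang, R. (2021). A theory for measures of tail risk. *Mathematics of Operations Research*, **46**(3), 1109–1128.

Liu, P., Liu, Y. and Teng, H. (2025). Extended convolution bounds on the Fréchet problem: Robust risk aggregation and risk sharing. *arXiv:2511.21929.*

Melnikov, V. (2025). Optimal risk sharing without preference convexity: An aggregate convexity approach. Preprint.

Newman, A. and Nikolov, A. (2011). A counterexample to Beck's conjecture on the discrepancy of three permutations. *arXiv:1104.2922.*

Rockafellar, R. T. and Uryasev, S. (2002). Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance*, **26**(7), 1443–1471.

Starr, R. M. (1969). Quasi-equilibria in markets with non-convex preferences. *Econometrica*, **37**(1), 25–38.

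Wang, R. (2016). Regulatory arbitrage of risk measures. *Quantitative Finance*, **16**(3), 337–347.

Wang, R. and Wei, Y. (2020). Characterizing optimal allocations in quantile-based risk sharing. *Insurance: Mathematics and Economics*, **93**, 288–300.

Weber, S. (2018). Solvency II, or how to sweep the downside risk under the carpet. *Insurance: Mathematics and Economics*, **82**, 191–200.

Wolsey, L. A. (1981). Integer programming duality: Price functions and sensitivity analysis. *Mathematical Programming*, **20**, 173–195.
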